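# A Short Proof of the Oriented Multicut Inequalities for the Sequential Ordering Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The *sequential ordering problem* (SOP) asks for a cheapest Hamiltonian path that respects given precedences. Letchford & Salazar-González showed that the continuous relaxation of their third *multi-commodity flow* formulation, MCF3, implies an exponentially large family of *oriented multicut* inequalities. Their proof rests on a dimension count and on two theorems about metrics. We prove the same theorem in a few lines, directly from the constraints, by attaching one number to each node of the precedence digraph. The argument also gives their basis of precedence-dipath equations and their strengthened dicut inequalities, together with a multicut version of the latter. For the capacitated problem, we derive their fractional multicut and multistar inequalities by summing constraints.

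**Keywords:** sequential ordering, multi-commodity flows, projection, valid inequalities, node potentials.

## 1 Introduction

An instance of the *sequential ordering problem* (SOP) consists of a digraph $G=(V,A)$ with $V=\{1,\dots,n\}$, a cost for each arc, and an acyclic *precedence digraph* $H=(V,B)$. One seeks a cheapest Hamiltonian dipath from $1$ to $n$ on which $p$ comes before $q$ whenever $(p,q)\in B$ (Escudero [4]). In the *capacitated* version, or CSOP, each precedence also represents a load that a vehicle of limited capacity must take from $p$ to $q$.

Letchford & Salazar-González [10] gave several *multi-commodity flow* (MCF) formulations of these problems, and studied the inequalities that their relaxations impose on the arc variables. We regard their Theorem 8 as the central result. It states that the relaxation of the formulation called MCF3 implies all *oriented multicut* (OM) inequalities, a family that subsumes several earlier ones.

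The purpose of this note is to give a simpler proof of that theorem, with the same hypotheses and conclusion. The right-hand side of an OM inequality is the length of a longest dipath in the reduced precedence digraph, where each arc has length $0$ or $1$. To bound such a length, it suffices to give node potentials that rise along each arc by at least its length. We show that these potentials can be read off from the flow variables. The proof calls on no other result.

Section 2 recalls the formulations and the earlier proof. Section 3 contains the new proof and its consequences for the SOP. Section 4 deals with the CSOP, and Section 5 concludes.

Our notation mostly follows [10]. We assume that $n\ge 3$, that $(1,i),(i,n)\in B$ for all $i\notin\{1,n\}$, and that no arc of $A$ enters $1$ or leaves $n$. The sets of nodes that must come strictly before and strictly after $i$ are $\pi(i)$ and $\sigma(i)$. The transitive reduction of $H$ is $H^-=(V,B^-)$, and $\mathcal D$ is the set of its dipaths from $1$ to $n$. Dipaths are regarded as arc sets. Note that every dipath of $H^-$ extends to a member of $\mathcal D$.

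For disjoint node sets $S_1,\dots,S_k$, the arcs of $A$ that go from some $S_r$ to some $S_s$ with $r<s$ form the set $A(S_1,\dots,S_k)$. The set $B^-(S_1,\dots,S_k)$ is defined in the same way. We put $\delta^+(U)=A(U,V\setminus U)$ and $\delta^-(U)=A(V\setminus U,U)$, and write $x(C)$ for $\sum_{a\in C}x_a$, with the same convention for other vectors. The *projection* of a formulation is the set of vectors $x$ that extend to a feasible solution of its continuous relaxation. Results of [10] are numbered as in its October 2015 version.

## 2 Literature Review

We recall the formulations in Subsection 2.1, and the relevant inequalities and proofs in Subsection 2.2.

### 2.1 Flow formulations

Hernández-Pérez & Salazar-González [8] modelled the CSOP with one commodity per precedence. The models of [10] refine theirs. They have a variable $x_a$ for each $a\in A$, and a flow vector $f^b\in\mathbb R^A$ for each $b\in B^-$. The relaxation of MCF1 is given by

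$$x(\delta^+(i))=1\quad\forall i\ne n,\qquad x(\delta^-(i))=1\quad\forall i\neq 1, \tag{1}$$

together with the following constraints for each $(p,q)\in B^-$:

$$f^{pq}(\delta^+(i))-f^{pq}(\delta^-(i))=\begin{cases}1&\text{if } i=p,\\-1&\text{if } i=q,\\0&\text{otherwise,}\end{cases} \tag{2}$$

$$0\le f^{pq}_a\le x_a\qquad\forall a\in A. \tag{3}$$

For $b=(p,q)$, let $W_b=\pi(p)\cup\sigma(q)$. MCF2 is MCF1 with the additional conditions

$$f^{b}_{ij}=0\qquad\text{if } i\in W_b\cup\{q\}\text{ or } j\in W_b\cup\{p\}. \tag{4}$$

To define MCF3, fix a spanning arborescence $T$ of $H^-$ rooted at $1$, and let $T_v$ be its dipath from $1$ to $v$. MCF3 is MCF2 with the following equations added for every $a\in A$:

$$\sum_{b\in T_n}f^b_a=x_a, \tag{5}$$

$$f^{pq}_a+\sum_{b\in T_p\setminus T_q}f^b_a=\sum_{b\in T_q\setminus T_p}f^b_a\qquad\forall (p,q)\in B^-\setminus T. \tag{6}$$

Equations (6) are called *double dipath* (DD) equations. Equations (5) belong to the family of *precedence-dipath* (PD) equations,

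$$\sum_{b\in D}f^b_a=x_a\qquad\forall D\in\mathcal D,\ a\in A, \tag{7}$$

which can be exponentially large.

### 2.2 Projected inequalities

Balas *et al.* [2] studied the SOP polytope and introduced, among others, the *simple $(\pi,\sigma)$* inequalities. Gouveia & Ruthmair [7] obtained cut inequalities from chains of precedences that repeatedly cross a cut, and strengthened them by removing predecessors and successors. The OM and strengthened dicut inequalities of [10] generalise these. For related work that combines flows on disjoint subpaths and projects them, see Gouveia *et al.* [6].

The only earlier proof of the OM theorem that we know is the one in [10]. It has four steps:

- The dimension of the affine hull of the dipaths in $\mathcal D$ is bounded (Proposition 1 there).
- This bound and an affine independence argument show that (5) and (6) imply (7) (Theorem 7 there).
- By (7), the commodities on a dipath form a multi-commodity flow with capacities $x$. The "Japanese theorem" [9, 11] then gives the metric inequalities.
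- These are specialised to the oriented multicut metrics of Deza & Panteleeva [3].

The last two steps need only the easy parts of the cited theorems. Our proof needs none of the four steps.

The tools that we use instead are standard. Defining node potentials along a spanning tree, and using potentials to bound path lengths, are textbook techniques [1]. Velednitsky [12] used potentials to shorten a comparison of two travelling salesman formulations. Summing flow equations over one fixed set already appears in the proof of Theorem 9 of [10]. What we add is the choice of potential, and the observation that each commodity may use its own dicut inside the multicut.

## 3 The Projection of MCF3

Subsection 3.1 contains the whole proof of the main theorem. The other two subsections reuse it.

### 3.1 Oriented multicut inequalities

**Theorem 1 ([10], Theorem 8)** *For every ordered partition $S_1,\dots,S_k$ of $V$, the projection of MCF3 satisfies the OM inequality*

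$$x(A(S_1,\dots,S_k))\ \ge\ \max_{D\in\mathcal D}\,\bigl|D\cap B^-(S_1,\dots,S_k)\bigr|.$$

**Proof.** Let $(x,f)$ be feasible for the relaxation, and put $C=A(S_1,\dots,S_k)$. Give each node $v$ the potential $z_v=\sum_{b\in T_v}f^b(C)$. Then

$$z_1=0,\qquad z_n=x(C),\qquad z_q-z_p=f^{pq}(C)\ge 0\quad\forall (p,q)\in B^-. \tag{8}$$

Indeed, the second equation is (5) summed over $a\in C$. The third holds by definition if $(p,q)\in T$, and is (6) summed over $a\in C$ otherwise.

Now let $(p,q)\in B^-(S_1,\dots,S_k)$, say with $p\in S_r$. The set $U=S_1\cup\dots\cup S_r$ contains $p$ but not $q$, so summing (2) over $i\in U$ gives

$$f^{pq}(\delta^+(U))=1+f^{pq}(\delta^-(U))\ge 1. \tag{9}$$

Since $\delta^+(U)\subseteq C$, we get $z_q-z_p\ge1$.

Along any $D\in\mathcal D$, therefore, the potential goes from $0$ to $x(C)$, never falls, and rises by at least $1$ on each arc of $B^-(S_1,\dots,S_k)$. $\square$

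Of the constraints of MCF3, the proof uses only (2), (5), (6) and $f\ge0$. Note also that (8) holds for *every* arc set $C\subseteq A$, with $z$ defined accordingly. Likewise, (9) holds for *every* $(p,q)\in B^-$ and every set $U$ that contains $p$ but not $q$.

### 3.2 Precedence-dipath equations

In [10], the PD equations are a step towards Theorem 1. Here they are a by-product.

**Corollary 1 ([10], Theorem 7)** *The $|A|$ equations (5) and the $|A|(|B^-|-n+1)$ equations (6) are together equivalent to (7). They can be constructed in $\mathcal O(n|A||B^-|)$ time.*

**Proof.** The equations in (8) use only (5) and (6). Taking $C=\{a\}$ and adding the differences $z_q-z_p$ along $D\in\mathcal D$ gives (7).

Conversely, (5) is a case of (7). To obtain (6), append the same dipath from $q$ to $n$ to each of $T_p\cup\{(p,q)\}$ and $T_q$, and subtract the two resulting PD equations.

Finally, $T$ has $n-1$ arcs and can be found by a graph search. Given $T$, each equation can be written down in $\mathcal O(n)$ time. $\square$

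### 3.3 Strengthened inequalities

So far we have not used (4). It allows us to discard some arcs from the dicut chosen for each commodity. For $b\in B^-$ and $U\subseteq V$, let

$$C_b(U)=A\bigl(U\setminus W_b,\ V\setminus(U\cup W_b)\bigr).$$

**Theorem 2** *Let $K$ be a subset of a dipath of $H^-$. For each $b=(p,q)\in K$, let $U_b$ be a node set that contains $p$ but not $q$. Then the projection of MCF3 satisfies*

$$x\Bigl(\,\bigcup_{b\in K}C_b(U_b)\Bigr)\ge|K|.$$

**Proof.** Let $C$ be the union, and choose $D\in\mathcal D$ containing $K$. For $b\in K$, (4) and (9) give

$$f^b(C)\ge f^b(C_b(U_b))=f^b(\delta^+(U_b))\ge1.$$

By (8), we have $x(C)=\sum_{b\in D}f^b(C)\ge|K|$. $\square$

**Corollary 2** *Let $S_1,\dots,S_k$ be an ordered partition of $V$, and let $D$ be a dipath of $H^-$ such that $K=D\cap B^-(S_1,\dots,S_k)$ is non-empty. Let $t$ be the tail of the first arc of $K$ along $D$, let $h$ be the head of the last, and put $W=\pi(t)\cup\sigma(h)$. Then the projection of MCF3 satisfies*

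$$x(A(S_1\setminus W,\dots,S_k\setminus W))\ge|K|.$$

**Proof.** For $b\in K$ with tail in $S_r$, take $U_b=S_1\cup\dots\cup S_r$. Since $b$ lies between $t$ and $h$ on $D$, we have $W\subseteq W_b$. Hence $C_b(U_b)\subseteq A(S_1\setminus W,\dots,S_k\setminus W)$, and the claim follows from Theorem 2 and $x\ge0$. $\square$

The case $k=2$ gives the *generalised strengthened dicut* inequalities ([10], Theorem 9). The existence of a version for general $k$ is mentioned in [10], but it is not stated or proved there.

When $|K|=1$, Theorem 2 gives inequalities of simple $(\pi,\sigma)$ type. For completeness, we recall why these describe the projection of MCF2. The argument is essentially that of [10].

**Proposition 1 ([10], Theorem 6)** *The projection of MCF2 is described by (1), $x\ge0$, and the inequalities $x(C_b(U))\ge1$ for all $b=(p,q)\in B^-$ and all $U\subseteq V$ with $p\in U$ and $q\notin U$.*

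**Proof.** For fixed $x\ge0$, the commodities are independent. Commodity $b$ needs a unit flow from $p$ to $q$, with capacity $0$ on the arcs listed in (4) and capacity $x_a$ on the others. By the max-flow min-cut theorem [5], such a flow exists if and only if $\delta^+(U)$ has capacity at least $1$ for every $U$ with $p\in U$ and $q\notin U$. No arc of $\delta^+(U)$ leaves $q$ or enters $p$, so this capacity is $x(C_b(U))$. $\square$

Here $U$ may contain node $1$, as it may in the proof given in [10].

## 4 The CSOP

Now let the vehicle have capacity $Q>0$, and let each commodity $b\in B^-$ have a weight $d_b\ge0$. The formulation MCF1C of [10] is MCF1 with the additional constraints

$$\sum_{b\in B^-}d_bf^b_a\le Qx_a\qquad\forall a\in A. \tag{10}$$

The next two results are obtained in [10] from the metric inequalities and from Hoffman's circulation theorem, respectively. Both follow by summation.

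**Proposition 2 ([10], Proposition 7)** *For every ordered partition $S_1,\dots,S_k$ of $V$, the projection of MCF1C satisfies*

$$Q\,x(A(S_1,\dots,S_k))\ge d(B^-(S_1,\dots,S_k)).$$

**Proof.** Sum (10) over $a\in C=A(S_1,\dots,S_k)$. As in the proof of Theorem 1, (9) gives $f^b(C)\ge1$ for each $b\in B^-(S_1,\dots,S_k)$. The remaining terms are non-negative. $\square$

**Theorem 3 ([10], Theorem 10)** *For $S\subseteq V$ and $(i,j)\in\delta^-(S)$, let*

$$\tilde B(S,i,j)=B^-(\{i\},V\setminus(S\cup\{i\}))\ \cup\ B^-(S\setminus\{j\},\{j\}).$$

*Then the projection of MCF1C satisfies the "multistar" inequality*

$$Q\,x(\delta^+(S))\ \ge\ d(B^-(S,V\setminus S))+\sum_{(i,j)\in\delta^-(S)}d(\tilde B(S,i,j))\,x_{ij}.$$

**Proof.** Let $B'=B^-\setminus B^-(V\setminus S,S)$. Using (10), and then (2) summed over $S$, we obtain

$$Q\,x(\delta^+(S))\ \ge\ \sum_{b\in B'}d_bf^b(\delta^+(S))\ =\ d(B^-(S,V\setminus S))+\sum_{(i,j)\in\delta^-(S)}\ \sum_{b\in B'}d_bf^b_{ij}.$$

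For $b=(p,q)$, constraints (1)–(3) give $1\le f^b(\delta^+(p))\le x(\delta^+(p))=1$. Thus $f^b$ agrees with $x$ on $\delta^+(p)$, and by the same reasoning on $\delta^-(q)$.

Each $b\in\tilde B(S,i,j)$ has tail $i$ or head $j$, so $f^b_{ij}=x_{ij}$. Its two ends are both inside $S$ or both outside $S$, so $b\in B'$. Keeping only these terms in the inner sum gives the result. $\square$

## 5 Conclusion

The equations that distinguish MCF3 from MCF2 say that the flows are differences of node potentials on the precedence digraph. Once they are read in this way, the OM inequalities follow from the fact that a unit flow must cross any dicut separating its source from its sink. The strengthened inequalities follow for the same reason.

We do not claim that the inequalities of Theorem 2 describe the projection of MCF3. It would be interesting to know for which precedence digraphs they do so, together with (1) and non-negativity, and whether they can be separated efficiently.
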